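# A Short Proof of Universality for the Weak Aggregating Exponential Gradient Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang et al. (2020) combine Exponential Gradient (EG) portfolios by the Weak Aggregating Algorithm (WAA). Their main theorem states that a smoothed, staged version of the resulting strategy is universal. We give a short, self-contained proof. One telescoping inequality for power means is applied twice, once to the experts and once to the assets, and it replaces both results on which the original proof depends. The regret bound obtained is smaller than the original one, and only one expert per stage needs a suitable learning rate. We also show that the dependence of the learning rates on the stage, which the original theorem leaves implicit, cannot be dropped.

**Keywords** Online portfolio selection · Universal portfolio · Exponential gradient · Weak aggregating algorithm · Power mean

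## 1 Introduction

Classical portfolio selection, beginning with Markowitz (1952), starts from a statistical model of returns. Cover (1991) showed that an investor needs no such model to match the asymptotic growth rate of the best constant rebalanced portfolio. Strategies with this property are called universal. Helmbold et al. (1998) obtained an inexpensive one from the *Exponential Gradient* update EG($\eta$), whose performance depends on a learning rate $\eta$.

To ease the choice of $\eta$, Yang et al. (2020) run several rates in parallel and merge them by the *Weak Aggregating Algorithm* of Kalnishkan and Vyugin (2008). They call the result *Weak Aggregating Exponential Gradient* (WAEG). Their main result, Theorem 4, is that its smoothed and staged version is universal. The proof quotes two separate results: a bound for the WAA with bounded returns, and the regret bound for smoothed EG.

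In this paper, we treat the two layers of WAEG as instances of one rule, which weights each alternative by a power of its past wealth. In the upper layer the alternatives are the experts and the power is $1/\sqrt t$. In the lower layer they are the assets of an auxiliary market and the power is $1$. A single lemma, proved in one display, therefore serves for both. The facts we use without proof are the monotonicity of power means and

$$\ln a\le a-1\quad(a>0),\qquad e^a\le 1+a+a^2\quad(0\le a\le1),\qquad \ln(1-a)\ge-2a\quad(0\le a\le\tfrac12).\tag{1}$$

Section 2 fixes the notation. Section 3 discusses earlier proofs and gives the lemma. Section 4 defines the strategy and proves the theorem. Section 5 examines the role of the learning rates, and Section 6 concludes.

## 2 Problem Setting

There are $m\ge2$ assets. In period $t$ the investor chooses a portfolio $\mathbf b_t$ from the simplex $\Delta_m=\{\mathbf b: b_i\ge0,\ \sum_i b_i=1\}$. The market then reveals a nonzero vector $\mathbf x_t\in[0,\infty)^m$ of price relatives. One unit of initial wealth becomes $S_n=\prod_{t=1}^n\mathbf b_t\cdot\mathbf x_t$ after $n$ periods.

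Rescaling $\mathbf x_t$ multiplies the returns of all portfolios by the same factor. As in Yang et al. (2020), we therefore normalize so that $\max_i x_{t,i}=1$. No positive lower bound on $x_{t,i}$ is assumed. We write $\mathbf 1$ for the all-ones vector and read vector inequalities coordinatewise. Sums over $t$ run from $1$ to $n$.

## 3 Related Works

### 3.1 Benchmarks

The *Best Constant Rebalanced Portfolio* (BCRP) earns $S_n^*=\max_{\mathbf b\in\Delta_m}\prod_{t=1}^n\mathbf b\cdot\mathbf x_t$. The *regret* of a strategy is $R_n=\ln S_n^*-\ln S_n$. We call the strategy *universal* if

$$\limsup_{n\to\infty}\ \sup_{\mathbf x_1,\dots,\mathbf x_n}\frac{R_n}{n}\le0 .$$

### 3.2 Existing Works

For the upper layer, Yang et al. (2020) quote a bound of Levina et al. (2010), which requires bounded logarithmic returns. A shorter route is available because the logarithmic loss is mixable (Vovk 1990; Kivinen and Warmuth 1999). Mayo et al. (2022) state the corresponding bound for nonincreasing learning rates. The monotonicity argument that handles a changing rate appears in Kalnishkan and Vyugin (2008), Chernov and Zhdanov (2010) and de Rooij et al. (2014). Lemma 1 below is this known bound, written in terms of wealth.

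For the lower layer, we know of two analyses. Helmbold et al. (1998) track a relative entropy and apply a Hoeffding-type estimate, obtaining regret of order $n^{3/4}$. The smoothing and staging devices used below are also theirs. Tsai et al. (2023) reach order $n^{2/3}$ through mirror descent, relative smoothness and self-concordance.

The simplest proof of the theorem that we can assemble from these works joins the mixability bound to one of the two EG analyses, and then accounts for smoothing and staging. Our simplification removes the separate EG analysis, with its second potential function and its auxiliary lemmas. In its place we use Lemma 1 again, followed by one chain of elementary inequalities.

That chain is borrowed from the analysis of the bandit algorithm Exp3 by Auer et al. (2002), with relative returns in place of importance-weighted rewards. Reading a multiplicative update as a mixture over auxiliary experts also has a precedent, in the Soft-Bayes strategy of Orseau et al. (2017).

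### 3.3 Weak Aggregating Algorithm

With logarithmic returns, the WAA weights each expert in period $t$ by its past wealth raised to the power $1/\sqrt t$. We allow any nonincreasing sequence of powers in $(0,1]$.

**Lemma 1** *Let $\mathbf r_1,\dots,\mathbf r_n\in(0,\infty)^d$ and $1\ge\gamma_1\ge\dots\ge\gamma_n>0$. Put $W_{t,i}=\prod_{\tau\le t}r_{\tau,i}$, with $W_{0,i}=1$, and define $\mathbf p_t\in\Delta_d$ by $p_{t,i}\propto W_{t-1,i}^{\gamma_t}$. Then*

$$\sum_t\ln(\mathbf p_t\cdot\mathbf r_t)\ \ge\ \max_i\sum_t\ln r_{t,i}-\frac{\ln d}{\gamma_n}.$$

*Proof* Let $\Phi_t(\gamma)=\big(\frac1d\sum_iW_{t,i}^\gamma\big)^{1/\gamma}$ and $\gamma_0=1$. A power mean is nondecreasing in its exponent, so

$$\mathbf p_t\cdot\mathbf r_t\ \ge\ \Big(\sum_ip_{t,i}\,r_{t,i}^{\gamma_t}\Big)^{1/\gamma_t}=\frac{\Phi_t(\gamma_t)}{\Phi_{t-1}(\gamma_t)}\ \ge\ \frac{\Phi_t(\gamma_t)}{\Phi_{t-1}(\gamma_{t-1})}.$$

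The product of the right-hand sides telescopes to $\Phi_n(\gamma_n)\ge d^{-1/\gamma_n}\max_iW_{n,i}$. □

## 4 WAEG Strategy

### 4.1 Formulation

We recall the strategy $\widetilde{\mathrm{WAEG}}$ of Yang et al. (2020). Its parameters are learning rates $\eta_1,\dots,\eta_k>0$ and a smoothing level $\alpha\in(0,\frac12]$. Price relatives and portfolios are smoothed by

$$\tilde{\mathbf x}=(1-\alpha/m)\,\mathbf x+(\alpha/m)\mathbf 1,\qquad \tilde{\mathbf b}=(1-\alpha)\,\mathbf b+(\alpha/m)\mathbf 1 .$$

The expert with rate $\eta$ starts from $\mathbf b_1(\eta)=\mathbf 1/m$ and updates by

$$b_{t+1,i}(\eta)\ \propto\ b_{t,i}(\eta)\exp\Big(\frac{\eta\,\tilde x_{t,i}}{\mathbf b_t(\eta)\cdot\tilde{\mathbf x}_t}\Big).\tag{2}$$

It recommends $\tilde{\mathbf b}_t(\eta)$. This expert is the strategy $\widetilde{\mathrm{EG}}(\eta)$. The $k$ recommendations are merged into

$$\mathbf b_t=\sum_{j=1}^kp_{t,j}\,\tilde{\mathbf b}_t(\eta_j),\qquad p_{t,j}\ \propto\ \Big(\prod_{\tau<t}\tilde{\mathbf b}_\tau(\eta_j)\cdot\tilde{\mathbf x}_\tau\Big)^{1/\sqrt t},\tag{3}$$

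and $\widetilde{\mathrm{WAEG}}$ invests according to $\tilde{\mathbf b}_t$. For positive price relatives, the choice $\alpha=0$ gives plain WAEG.

For every $\mathbf b\in\Delta_m$, the normalization $\max_ix_{t,i}=1$ gives

$$\tilde{\mathbf x}_t\ge\mathbf x_t,\qquad \tilde{\mathbf b}\ge(1-\alpha)\mathbf b,\qquad \tilde{\mathbf b}\cdot\mathbf x_t\ \ge\ (1-\alpha)\,\mathbf b\cdot\mathbf x_t+\frac\alpha m\ \ge\ (1-\alpha)\,\mathbf b\cdot\tilde{\mathbf x}_t.\tag{4}$$

By (1), losing a factor $1-\alpha$ in each of $n$ periods costs at most $2\alpha n$ in logarithmic wealth.

### 4.2 Competitive Analysis

The first use of Lemma 1 compares the strategy with its experts.

**Theorem 1** *For arbitrary learning rates and every $j$,*

$$\sum_t\ln(\tilde{\mathbf b}_t\cdot\mathbf x_t)\ \ge\ \sum_t\ln\big(\tilde{\mathbf b}_t(\eta_j)\cdot\tilde{\mathbf x}_t\big)-\sqrt n\ln k-2\alpha n .$$

*Proof* Apply Lemma 1 with $r_{t,j}=\tilde{\mathbf b}_t(\eta_j)\cdot\tilde{\mathbf x}_t$ and $\gamma_t=1/\sqrt t$. By (3), $\mathbf p_t\cdot\mathbf r_t=\mathbf b_t\cdot\tilde{\mathbf x}_t$. Now use the last part of (4). □

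The second use compares an expert with a constant rebalanced portfolio.

**Theorem 2** *If $0<\eta\le\alpha/m$, then for every $\mathbf b\in\Delta_m$,*

$$\sum_t\ln\big(\mathbf b_t(\eta)\cdot\tilde{\mathbf x}_t\big)\ \ge\ \sum_t\ln(\mathbf b\cdot\tilde{\mathbf x}_t)-\frac{\ln m}{\eta}-2\alpha n .$$

*Proof* Write $\mathbf w_t=\mathbf b_t(\eta)$, $\mathbf z_t=\tilde{\mathbf x}_t/(\mathbf w_t\cdot\tilde{\mathbf x}_t)$ and $Z=\max_i\sum_tz_{t,i}$. Since $\alpha/m\le\tilde x_{t,i}\le1$, we have $0<\eta z_{t,i}\le1$. Since $\mathbf w_t\cdot\mathbf z_t=1$, we have $w_{t,i}z_{t,i}^2\le z_{t,i}$.

By (2), $\mathbf w_t$ is the weight vector of Lemma 1 for $r_{t,i}=e^{\eta z_{t,i}}$ and $\gamma_t=1$. The lemma and (1) give

$$\eta Z-\ln m\ \le\ \sum_t\ln\sum_iw_{t,i}e^{\eta z_{t,i}}\ \le\ \sum_t\ln\Big(1+\eta+\eta^2\sum_iz_{t,i}\Big)\ \le\ \eta n+\eta^2mZ .$$

As $\eta m\le\alpha$, this yields $(1-\alpha)Z-n\le(\ln m)/\eta$. Using $\ln a\le a-1$ once more,

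$$\sum_t\ln\frac{(1-\alpha)\,\mathbf b\cdot\tilde{\mathbf x}_t}{\mathbf w_t\cdot\tilde{\mathbf x}_t}\ \le\ (1-\alpha)\sum_t\mathbf b\cdot\mathbf z_t-n\ \le\ (1-\alpha)Z-n\ \le\ \frac{\ln m}\eta .\qquad\square$$

**Theorem 3** *If $\eta_j\le\alpha/m$ for some $j$, then for every $n$ the regret of $\widetilde{\mathrm{WAEG}}$ satisfies*

$$R_n\ \le\ \sqrt n\ln k+\frac{\ln m}{\eta_j}+6\alpha n .$$

*Proof* Chain Theorems 1 and 2, using $\tilde{\mathbf b}_t(\eta_j)\ge(1-\alpha)\mathbf b_t(\eta_j)$ and $\tilde{\mathbf x}_t\ge\mathbf x_t$. □

The *staged* $\widetilde{\mathrm{WAEG}}$ of Yang et al. (2020) runs a fresh copy of the strategy in each stage $s=0,1,2,\dots$. With $M=\max\{m,k\}$, the stage lengths and smoothing levels are

$$N_0=2M^8,\qquad N_s=2^sM^8\quad(s\ge1),\qquad \alpha_s=(m^2/N_s)^{1/4}<\tfrac12 .$$

Thus stage $s\ge1$ consists of the periods $N_s+1,\dots,2N_s$.

The learning rates also depend on the stage. Yang et al. do not repeat this in the statement of their theorem. However, their inequality (17) invokes the bound of Helmbold et al. (1998), which is proved for the rate recalled in their Section 4.1:

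$$\eta^{\mathrm H}_s=\Big(\frac{8(\ln m)^3}{m^2N_s^3}\Big)^{1/4}.$$

They also admit small perturbations of this rate. We require only that in each stage $s$, *one* of the $k$ experts has a rate $\eta^{(s)}$ such that

$$\eta^{(s)}\le\alpha_s/m\qquad\text{and}\qquad\eta^{(s)}N_s\to\infty\quad(s\to\infty).\tag{5}$$

The other rates are arbitrary. The rate $\eta_s^{\mathrm H}$ satisfies (5), because $m\eta^{\mathrm H}_s/\alpha_s=\big(8(\ln m)^3/N_s^2\big)^{1/4}<1$ and $\eta^{\mathrm H}_sN_s$ grows like $N_s^{1/4}$.

**Theorem 4** *Under (5), the staged $\widetilde{\mathrm{WAEG}}$ is universal.*

*Proof* By Theorem 3, the regret over stage $s$, or over any initial part of it, is at most $\varepsilon_sN_s$, where

$$\varepsilon_s=\frac{\ln k}{\sqrt{N_s}}+\frac{\ln m}{\eta^{(s)}N_s}+6\alpha_s\ \longrightarrow\ 0 .$$

The total regret is at most the sum of the regrets of the stages. If period $n$ lies in stage $q\ge1$, then $\sum_{s\le q}N_s=2N_q<2n$. Hence, for every market sequence,

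$$\frac{R_n}{n}\ \le\ 2\,\frac{\sum_{s\le q}\varepsilon_sN_s}{\sum_{s\le q}N_s}.$$

The right-hand side does not depend on the market and tends to $0$ as $q\to\infty$. □

This completes the proof of the main theorem. The following remarks check that it loses nothing against the original.

**Remark 1 (The explicit bound)** Suppose $\eta^{\mathrm H}_s\le\eta^{(s)}\le\alpha_s/m$. Then

$$\varepsilon_sN_s^{1/4}\ \le\ \frac{\ln k}{k^2}+\Big(\frac{m^2\ln m}{8}\Big)^{1/4}+6\sqrt m\ \le\ \frac m4+\frac m2+\frac{17m}4=5m .$$

Summing the geometric series gives, for all $n$,

$$R_n\ \le\ 5m\Big(N_0^{3/4}+\frac{n^{3/4}}{1-2^{-3/4}}\Big)\ \le\ 9M^7+13\,m\,n^{3/4}.$$

Since $M\ge m\ge2$, this is below the bound $12M^8+12\cdot2^{-3/4}M^2n^{3/4}$ in the original proof.

**Remark 2 (Comparison with the best expert)** Since $\tilde{\mathbf x}_t\ge\mathbf x_t$, Theorem 1 gives Theorem 2 of Yang et al. (2020) without its term $(\ln(\alpha/m))^2\sqrt n$. The same proof with $\alpha=0$ gives their Theorem 1 without the term that depends on a lower bound for the price relatives. Substituting $\alpha=(m^2/n)^{1/4}\le\frac12$ gives their Theorem 3, because $\ln k+2\sqrt m\le2M^2$.

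**Remark 3 (Other rates)** Condition (5) may fail in finitely many stages, since $\tilde{\mathbf b}_t\cdot\mathbf x_t\ge\alpha_s/m$ bounds the regret of each. One may also read the original theorem as *assuming* its inequality (17), so that some expert has regret $o(N_s)$ throughout stage $s$. Theorem 1 and the summation above then prove universality whatever the rates are.

## 5 Sensitivity Analysis

This section is not needed for Theorem 4. It shows what happens for two other choices of the parameters.

### 5.1 The Largest Rate Allowed by Theorem 2

By Theorem 2 and (4), the single expert $\widetilde{\mathrm{EG}}(\eta)$ has regret at most $(\ln m)/\eta+4\alpha n$ whenever $\eta\le\alpha/m$. For $n\ge m\ln m$, choose $\alpha=\frac12\sqrt{m\ln m/n}$ and $\eta=\alpha/m$. Then

$$R_n\le4\sqrt{mn\ln m}.$$

This improves the order $n^{2/3}$ that Tsai et al. (2023) obtain for the same algorithm with different parameters, and it matches the order of Soft-Bayes (Orseau et al. 2017). We are not aware of an earlier statement of this bound for $\widetilde{\mathrm{EG}}$.

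### 5.2 Rates That Do Not Depend on the Stage

Theorem 4 is false for a fixed grid of rates, so some condition such as (5) is unavoidable.

**Proposition 1** *Let $m=2$, and use the same rates $\eta_1,\dots,\eta_k>0$ in every stage. Then the staged $\widetilde{\mathrm{WAEG}}$ is not universal.*

*Proof* Choose $\theta\in(0,\frac12]$ with $\theta^2\max_j\eta_j\le1$, and let the market alternate between $(1,1-\theta)$ and $(1-\theta,1)$. In stage $s$, smoothing replaces $\theta$ by $\delta=(1-\alpha_s/2)\theta\in[3\theta/4,\theta]$.

Fix a stage and an expert with rate $\eta$, and count periods from the start of the stage. Let $\sigma(v)=1/(1+e^{-v})$, and let $\sigma(v_t)$ be the weight that $\mathbf b_t(\eta)$ puts on the better asset of period $t$. By (2),

$$v_1=0,\qquad v_{t+1}=T(v_t),\qquad T(v)=-v-f(v),\qquad f(v)=\frac{\eta\delta}{1-\delta+\delta\sigma(v)}\ge\eta\delta .$$

From $0<\sigma'\le\frac14$ and $\delta\le\frac12$ we get $-1\le-\eta\delta^2\le f'\le0$, so $T$ is nonincreasing. Moreover $T(0)=-f(0)$ and $T(-f(0))=f(0)-f(-f(0))\le0$. Thus $T$ maps $[-f(0),0]$ into itself, and $v_t\le0$ for all $t$.

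Since $v_2\le v_1$ and $T\circ T$ is nondecreasing, $v_t\le v_{t-1}$ for every even $t$. For such $t$,

$$2v_t\le v_t+v_{t-1}=-f(v_{t-1})\le-3\eta\theta/4 .$$

Hence every $\mathbf b_t(\eta_j)$ puts weight at most $\frac12$ on the better asset, and at most $\frac12-c$ in even periods. Here $c>0$ depends on neither $j$ nor the stage. After averaging and the two smoothings, $\tilde{\mathbf b}_t$ has the same property with $c/4$ in place of $c$. All stage lengths are even, so comparison with the constant portfolio $(\frac12,\frac12)$ gives $R_n\ge\lfloor n/2\rfloor\,c\theta/4$. □

## 6 Conclusion

The universality of the staged $\widetilde{\mathrm{WAEG}}$ follows from one power-mean inequality, applied to the experts and then to the assets. The proof uses no relative entropy, no Hoeffding-type lemma and no quoted regret bound. It keeps the strategy and its stages unchanged, improves the original bounds, and makes the requirement on the learning rates explicit.
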